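# Perfect Clustering From the Nearest-Neighbor Graph of High-Dimensional Data: A Sharp Threshold for Close or Concentric Populations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tensor spectral clustering for high-dimension-low-sample-size (HDLSS) data selects its affinities through Euclidean $k$ nearest neighbors. However, distance concentration can place every neighbor of every sample in a single cluster. This article determines how much the unweighted directed neighbor graph still reveals when $k$ is fixed. We consider $m\to\infty$ samples in dimension $n$, with $\log m=o(\sqrt n)$. The populations have independent, light-tailed, nondegenerate feature blocks and delocalized mean differences, and each has a unique nearest population. We define an explicit angle between populations that draw their neighbors from the same cluster, and set $k^\star=\cot^2(\vartheta/2)$ for the smallest such angle $\vartheta$. Some bounded $k$ permits perfect clustering if and only if all these angles are positive. If the populations are concentric, or close in the sense that $k^\star$ is at least an explicit constant $k_0$, the threshold is sharp. For $k>k^\star$, a polynomial-time method labels every sample correctly with high probability. For $k<k^\star$, every method mislabels at least $m^{1-k/k^\star-o(1)}$ samples, and this exponent is attained except possibly for an explicit range of small $k$.**

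***Index Terms*— Exact recovery, high-dimension-low-sample-size (HDLSS) data, hubness, nearest-neighbor graph, spectral clustering.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $m,\ n,\ c,\ k$ | Numbers of samples, features, clusters, and neighbors. |
| $[m],\ L$ | $\{1,\dots,m\}$ and $\log m$. |
| $\mathcal F_p,\ \mu_p,\ \Sigma_p,\ \mathcal C_p$ | Population $p$, its mean, covariance, and sample indices. |
| $N(i)$ | Neighbors listed by sample $i$. |
| $d_p(j),\ D_j$ | Number of samples of $\mathcal C_p$, and of all samples, that list $j$. |
| $h(p),\ \vartheta_{pq}$ | Host of population $p$, and angle between populations. |

## I. Introduction

Clustering HDLSS data is difficult because Euclidean distances concentrate around constants determined by the locations and scales of the populations [1]. Hu, Qi, Cheung, and Cai [2] proposed discriminating tensor spectral clustering (DTSC) as a remedy. It compares samples through their distances to other samples, called anchors. A full affinity tensor is too expensive, so DTSC, like its predecessor [3], evaluates only entries selected by Euclidean $k$ nearest neighbors.

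This sampling step is not covered by the analysis in [2], and it is exposed to the same concentration effect. In the two-Gaussian example that motivates DTSC, every sample of either population takes all its neighbors from the tighter one. The labels of the neighbors then say nothing about the label of the sample. Can such a graph determine the clusters exactly, and how large must $k$ be?

We show that the information survives in *which* neighbors are chosen. Each population sends most of its edges to its own small set of hubs, even when these hubs belong to another cluster. Confusing two populations becomes polynomially less likely with each additional neighbor, so a constant number of neighbors can remove every error.

Our contributions are listed below. They concern fixed $k$ and $m\to\infty$, and hold under Assumption 1 (independent light-tailed feature blocks, delocalized means, and no ties between nearest populations).

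1. We find the in-degree of every sample from every population up to a factor $m^{o(1)}$. This leads to an explicit angle between populations (Section III-A).
2. Whenever all angles are positive, a polynomial-time algorithm clusters perfectly from the unweighted graph for $k>\max(k^\star,k_0)$, where both constants are explicit (Section III-B).
3. If $k^\star\ge k_0$, or if the populations are concentric, then $k^\star$ is the exact threshold among all methods that use only the graph. Below it, the optimal number of errors is $m^{1-k/k^\star+o(1)}$, except possibly for an explicit range of small $k$ (Section III-C).

For the example of [2], perfect clustering from the graph is possible if and only if $k\ge50$ (Section IV).

## II. Related Works

### A. HDLSS Data Clustering

Hall, Marron, and Neeman [1] showed that the nearest-neighbor classifier assigns everything to the tighter of two populations when their scale difference dominates their location difference. Beyer et al. [4] questioned whether nearest neighbors remain meaningful under concentration. Terada [5] and Sarkar and Ghosh [6] obtained perfect clustering by comparing vectors of distances. Their guarantees, like the entrywise limits in [2], rely on numerical distances. Here only $km$ indices are observed.

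### B. Clustering With Nearest-Neighbor Graphs

Shared-neighbor clustering is due to Jarvis and Patrick [7]. Houle et al. [8] asked whether it can overcome the curse of dimensionality and gave experimental evidence. Theory in fixed dimension includes cluster identification by connected components [9] and the continuum limit of shared-neighbor Laplacians [10]. Uneven in-degrees in high dimension were studied by Newman, Rinott, and Tversky [11] and, under the name hubness, by Radovanović et al. [12].

The closest work is that of Chen and Lin [13], who detect location and scale differences through the numbers of within-cluster edges in the directed graph. To our knowledge, none of these works gives an exact-recovery threshold or an optimal error exponent for fixed $k$.

Several of our tools have precedents. The initialization is a variant of regularized spectral co-clustering [14]. Following it by local refinement, and proving optimality against an oracle, are standard for block models [15], [16]. The counting of hubs follows the random energy model [17]. Block-model theorems do not apply directly, because the edges here are dependent and the hub weights are unobserved.

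## III. Method

### A. Asymptotic Behavior of the Nearest-Neighbor Graph

Let $(z_i,x_i)$, $i\in[m]$, be independent. The label $z_i$ equals $p\in[c]$ with probability $\alpha_p>0$, and then $x_i\sim\mathcal F_p$ on $\mathbb R^n$. Write $\xi_i=x_i-\mu_{z_i}$. The numbers $c\ge2$, $\alpha_p$, and $k$ are fixed, while
$$m\to\infty,\qquad L=\log m=o(\sqrt n).$$
This includes every HDLSS sequence with $m\to\infty$. We write w.h.p. for "with probability tending to one."

The list $N(i)$ contains the $k$ other samples nearest to $x_i$, with ties broken by index. A *graph method* is any, possibly randomized, function of these lists. Its *error* is the number of mislabeled samples, minimized over renamings of the clusters. Our lower bound allows a method to know the populations and the order within each list.

**Assumption 1:** For a constant $K$, the following hold.

1. For each $p$ there is an orthonormal basis in which a centered sample of $\mathcal F_p$ consists of independent blocks $\zeta$ of dimension at most $K$. Each block satisfies $\mathbb Ee^{|\zeta|^2/K}\le2$, $\operatorname{Cov}\zeta\succeq I/K$, and $\operatorname{Var}|\zeta-b|^2\ge1/K$ for every vector $b$.
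2. In that basis, $\|\mu_q-\mu_p\|_\infty\le Kn^{1/4}$ for all $q$. The limits $\tau_p^2=\lim n^{-1}\operatorname{tr}\Sigma_p$ and $a_{pq}=\lim n^{-1}|\mu_p-\mu_q|^2$, and those in (1), exist and are finite.
3. The function $r\mapsto\tau_r^2+a_{pr}$ has a unique minimizer $h(p)$, called the *host* of $p$.

Gaussian populations with eigenvalues bounded above and away from zero satisfy 1). The variance condition excludes blocks supported on a sphere, such as binary features. For $c=2$, condition 3) excludes only the boundary $a_{12}=|\tau_1^2-\tau_2^2|$.

For $r=h(p)$ and $X\sim\mathcal F_r$, let
$$H_p(x)=\mathbb E|X-\mu_p|^2-|x-\mu_p|^2 .$$
For $h(q)=h(p)=r$, define
$$\Gamma_{pq}=\lim\frac{\operatorname{Cov}(H_p(X),H_q(X))}{n},\qquad \sigma_p^2=\lim\frac{4\operatorname{tr}(\Sigma_p\Sigma_r)}{n}.\tag{1}$$
Put $s_p^2=\Gamma_{pp}+\sigma_p^2$, $\rho_p=\Gamma_{pp}/s_p^2$, and $w_p=\sigma_p/s_p=\sqrt{1-\rho_p}$. Assumption 1 gives $0<\rho_p<1$. For $j\in\mathcal C_{h(p)}$, set
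$$g_p(j)=\frac{H_p(x_j)}{s_p\sqrt{2nL}},\qquad y_p(j)=\frac{1-g_p(j)}{w_p},\qquad \pi_p(j)=m^{-y_p(j)^2}.$$
Let $\pi_p(j)=0$ for other $j$, and let $\Delta_p(j)=1+m\pi_p(j)$.

**Proposition 1 (Hosts and Hubs):** Under Assumption 1, w.h.p. all neighbors of the samples in $\mathcal C_p$ lie in $\mathcal C_{h(p)}$, and
$$1+d_p(j)=m^{o(1)}\Delta_p(j)\quad\text{uniformly in } p \text{ and } j.$$

*Proof:* See Section D of the Supplementary Material. □

Populations with a common host therefore differ in the weights $\pi_p$ that they place on its members. The next definition measures this difference.

**Definition 1 (Angle and Threshold):** For $p\ne q$ with $h(p)=h(q)$, define $\vartheta_{pq}\in[0,\pi)$ and $k^\star$ by
$$\cos\vartheta_{pq}=\frac{\Gamma_{pq}+\sigma_p\sigma_q}{s_ps_q},\qquad k^\star=\max_{p\ne q,\ h(p)=h(q)}\cot^2\frac{\vartheta_{pq}}2 .\tag{2}$$
An empty maximum is zero. We also use the constants
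$$k_0=\max_{p\ne q}\max\left\{\frac{(w_p+w_q)(1+w_pw_q)}{w_q\rho_p},\ \frac{1+\sqrt{\rho_p}}{1-\sqrt{\rho_p}}\right\},\qquad k_1=1+\max_{p\ne q}\frac{w_p}{w_q},$$
and $\kappa=\max(k^\star,k_0)$. Note that $2\le k_1<k_0$. The populations are *close* if $k^\star\ge k_0$, and *concentric* if all $a_{pq}$ vanish.

For nearly identical Gaussian populations, $\rho_p\approx1/3$, $k_0\approx10$, and $k_1\approx2$.

**Proposition 2:** Under Assumption 1, $\vartheta_{pq}=0$ if and only if $a_{pq}=0$ and $\sigma_p=\sigma_q$. For proportional covariance matrices, this means $a_{pq}=0$ and $\tau_p=\tau_q$.

*Proof:* See Section B of the Supplementary Material. □

### B. Discriminating Affinity via Shared Anchors

We regard the neighbors of a sample as its anchors. Let $B_{ij}=\mathbf 1\{j\in N(i)\}$ and $D=\operatorname{diag}(D_j)$. The third-order affinity $B_{ij}B_{i'j}/(k(1+D_j))$ records that $i$ and $i'$ share the anchor $j$. Summing over anchors gives
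$$W=k^{-1}B(I+D)^{-1}B^{\top}.$$
For a labeling $\ell$, let $d_q^\ell(j)$ be the number of samples with $\ell$-label $q$ that list $j$.

**Algorithm 1: Shared-Anchor Clustering**

*Input:* The unordered lists $N(i)$, the number $c$, and exponents $0<\beta\le\beta'\le1$.

- *Step 1:* Compute $c$ leading orthonormal eigenvectors of $W$. Cluster the rows of the resulting matrix by a constant-factor approximation to $c$-means, obtaining $\ell$. Set $\eta=m^{-\beta}$.
- *Step 2:* Update all labels simultaneously by
$$\ell(i)\leftarrow\arg\max_q\prod_{j\in N(i)}\big(1+\eta D_j+d^\ell_q(j)\big).\tag{3}$$
- *Step 3:* Halve $\eta$. If $\eta\ge m^{-\beta'}$, return to Step 2. Otherwise output $\ell$.

The term $\eta D_j$ limits the influence of an anchor whose counts are still unreliable.

**Theorem 1:** Suppose that Assumption 1 holds and $k^\star<\infty$. Let $k>k_1$, $\beta<1/\kappa$, and $\beta'<k/\kappa$. Then w.h.p. the error of Algorithm 1 is less than $m^{1-\beta'}$. In particular, if $k>\kappa$, the choice $\beta=1/k$, $\beta'=1$ gives perfect clustering w.h.p., with no knowledge of the populations beyond their number.

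*Proof:* See Sections D and E of the Supplementary Material. □

### C. Sharp Sampling Threshold and Complexity

**Theorem 2 (Main Result):** Suppose that Assumption 1 holds and that the populations are close or concentric.

1. If $k>k^\star$, a polynomial-time graph method has error zero w.h.p.
2. If $k<k^\star$, then for every $\delta>0$, every graph method has error greater than $m^{1-k/k^\star-\delta}$ w.h.p.
3. If $k_1<k<k^\star$, then for every $\delta>0$, a polynomial-time graph method has error at most $m^{1-k/k^\star+\delta}$ w.h.p. For concentric populations this holds for all $1\le k<k^\star$.

The methods in 3), and the method for concentric populations in 1), may depend on the limits in (1).

*Proof:* See Section F of the Supplementary Material. □

Part 2) includes the case $k^\star=\infty$. Together with Theorem 1 and Proposition 2, it gives a criterion that needs neither closeness nor concentricity.

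**Corollary 1:** Under Assumption 1, perfect clustering from the graph is possible for some fixed $k$ if and only if all the angles $\vartheta_{pq}$ are positive. For proportional covariance matrices, this happens exactly when every two populations differ in location ($a_{pq}>0$) or in scale ($\tau_p\ne\tau_q$).

Given the graph, multiplying a vector by $W$ costs $O(km)$ operations. Steps 2 and 3 cost $O(ckm\log m)$ operations in total.

## IV. Examples and Results

The values in this section are evaluations of (2). They are asymptotic statements, and no simulations are reported.

### A. The Two-Gaussian Example of DTSC

In [2, Sec. III-A], the populations are $\mathcal N(0,0.5\Sigma)$ and $\mathcal N(\mu,2\Sigma)$. Here $\mu=(1,-1,1,\dots)^\top$, and $\Sigma$ has $2\times2$ diagonal blocks with unit variances and correlation $0.98$. Since $a_{12}=1<1.5=\tau_2^2-\tau_1^2$, the first population hosts both. We find
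$$\Gamma_{11}=\Gamma_{12}=0.9802,\quad\Gamma_{22}=1.0202,\quad\sigma_1^2=1.9604,\quad\sigma_2^2=7.8416 .$$
Hence $k^\star\approx49.1$, $k_0\approx33.1$, and $k_1\approx2.15$.

The populations are close, so perfect clustering from the graph is possible exactly when $k\ge50$. For $3\le k\le49$ the optimal error exponent is $1-k/k^\star$, which is about $0.82$ at $k=9$. DTSC also uses numerical distances, so the lower bound concerns its sampling graph only.

### B. Concentric Gaussian Populations

Consider $\mathcal N(0,\Sigma)$ and $\mathcal N(0,R^2\Sigma)$ with $R>1$. For any $\Sigma$ allowed by Assumption 1,
$$k^\star=\frac{\big(1+2R+\sqrt{3+6R^2}\big)^2}{2(R-1)^2}.$$

| Scale ratio $R$ | 1.5 | 2 | 3 | 10 | Sufficiently large |
|---|---|---|---|---|---|
| Least $k$ for perfect clustering | 130 | 52 | 27 | 13 | 10 |

As $R$ grows, $k^\star$ decreases to $5+2\sqrt6\approx9.9$. Nine neighbors therefore never suffice for a fixed scale ratio.

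## V. Conclusion

Under Assumption 1, a Euclidean neighbor graph of bounded out-degree determines the clusters exactly whenever all angles are positive, even if every edge points into one cluster. For close or concentric populations, the threshold on the number of neighbors is $\cot^2(\vartheta/2)$, where $\vartheta$ is the smallest angle. For other populations we have proved only that $k>k_0$ suffices, and this need not be optimal. The boundary case $k=k^\star$, tied hosts, heavy tails, and strongly spiked covariances are not treated.

## Supplementary Material

Throughout, $\varepsilon>0$ is small and fixed before $m\to\infty$. Constants in $O(\varepsilon)$ do not depend on $\varepsilon$, and all estimates are uniform in the sample indices. A w.h.p. bound with $o(1)$ in an exponent means that it holds w.h.p. with every fixed positive tolerance.

We write $X_A$ for the labeled samples indexed by $A$, and $\pi_p(A)=\sum_{j\in A}\pi_p(j)$. The *binomial bound* is the following form of Chernoff's inequality: a binomial variable with mean $M$ lies in $[M/2-16L,\ 6M+16L]$ except with probability $2m^{-4}$.

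### A. Moderate Deviations and Scores

Let $\xi$ be a centered sample of $\mathcal F_p$. A *statistic* is a variable $F=(f-\mathbb Ef)/\sqrt{2nL}$, where $f=a|\xi|^2+b\cdot\xi$ with $a=O(1)$, $|b|=O(\sqrt n)$, and $\|b\|_\infty=O(n^{1/4})$ in the basis of $p$. For statistics $F,G$, put $\langle F,G\rangle=2L\operatorname{Cov}(F,G)$. Let $\mathbb P_G$ be the law with density proportional to $m^{2G}$.

**Lemma 1:** We have $\mathbb Em^{2F}=m^{\langle F,F\rangle+o(1)}$. If $t\ge0$ is bounded and $\langle F,F\rangle\le V+o(1)$ for a constant $V>0$, then
$$\mathbb P_G\big(F\ge\langle F,G\rangle+t\big)\le m^{-t^2/V+o(1)}.\tag{4}$$
Moreover, $\mathbb P_G(\mathcal A)\ge1/2$ implies $\mathbb P(\mathcal A)\ge m^{-\langle G,G\rangle-o(1)}$.

*Proof:* Put $\theta=\sqrt{2L/n}$, so that $m^{2F}=e^{\theta(f-\mathbb Ef)}$. The variable $f-\mathbb Ef$ is a sum of independent centered block terms $f_l$ with subexponential norms $O(1+|b_l|)$. Since $L=o(\sqrt n)$, we have $\theta\max_l(1+|b_l|)=o(1)$. Thus
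$$\log\mathbb Ee^{\theta f_l}=\tfrac12\theta^2\operatorname{Var}f_l+O\big(\theta^3(1+|b_l|)^3\big).$$
The remainders sum to $o(\theta^2n)=o(L)$, which proves the first claim.

Applying that claim to $G$ and $G+(t/V)F$, and using Markov's inequality, gives (4). For fixed $t>0$, (4) shows that $\mathcal A\cap\{G\le\langle G,G\rangle+t\}$ has $\mathbb P_G$-probability at least $1/3$. On this event, $d\mathbb P/d\mathbb P_G\ge m^{-\langle G,G\rangle-2t-o(1)}$. Letting $t\to0$ proves the last claim. □

Let $b_p=\mathbb E[H_p(X)(X-\mu_{h(p)})]$ for $X\sim\mathcal F_{h(p)}$. By Cauchy–Schwarz, $|b_p|=O(\sqrt n)$. Call a set of samples *regular* if the following hold for all $p$, all members $j$, and all members $j'\neq j$:

- the coordinates of $\xi_j$ in the basis of $p$ are at most $n^{1/4}$ in absolute value;
- $|\xi_j^\top\Sigma_p\xi_j-\operatorname{tr}(\Sigma_p\Sigma_{z_j})|$, $|\xi_j^\top\Sigma_p\xi_{j'}|$, and $|\xi_j\cdot b_p|$ are at most $n^{3/4}$.

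The data are regular except with probability $e^{-\Omega(\sqrt n)}$, which is smaller than every power of $1/m$. Indeed, each $\xi_j$ is sub-Gaussian, which handles coordinates and linear forms. For a matrix $M$ of bounded norm and small $|t|$, conditioning gives $\mathbb Ee^{t\xi_j^\top M\xi_{j'}}\le e^{O(t^2n)}$.

The same estimate holds for a centered quadratic form, as in [18]. Its block-diagonal part is a sum of independent subexponential variables. The rest is four times an average of bilinear forms over bipartitions of the blocks, so Jensen's inequality applies. Taking $t$ of order $n^{-1/4}$ and a union bound proves the claim.

These estimates also give, w.h.p. and uniformly in $i\ne j$,
$$n^{-1}|x_i-x_j|^2=\tau_{z_i}^2+\tau_{z_j}^2+a_{z_iz_j}+o(1).\tag{5}$$
For $i\in\mathcal C_p$ and $j\in\mathcal C_{h(p)}\setminus\{i\}$, define the *score* that $i$ gives to $j$ by
$$S_{ij}=g_p(j)+\frac{2\,\xi_i\cdot\xi_j}{s_p\sqrt{2nL}} .$$
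Set $S_{ij}=-\infty$ for all other pairs.

**Lemma 2:** W.h.p., every $N(i)$ consists of the $k$ samples of highest score $S_{ij}$, in that order, and these scores are at least $1-\varepsilon$. If the single sample $i$ is regular, then $\mathbb P(S_{ij}\ge1+\varepsilon\mid z_i,x_i)\le m^{-1-\varepsilon}$.

*Proof:* By (5), all neighbors lie in the host. Within the host, $-|x_i-x_j|^2$ equals $H_p(x_j)+2\xi_i\cdot\xi_j$ plus a term that does not depend on $j$. Hence scores and distances give the same ranking.

Given a regular sample $i$, the score is a statistic of $x_j\sim\mathcal F_{h(p)}$ with
$$\langle S_{ij},S_{ij}\rangle=\frac{\operatorname{Var}H_p+4\xi_i\cdot b_p+4\xi_i^\top\Sigma_{h(p)}\xi_i}{s_p^2n}=1+o(1).$$
The upper tail follows from (4) with $G=0$. Taking $G=(1-\varepsilon/2)S_{ij}$ in Lemma 1 gives $\mathbb P(S_{ij}\ge1-\varepsilon\mid z_i,x_i)\ge m^{-1+\varepsilon/2}$. The binomial bound and a union bound over $i$ finish the proof. □

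### B. Counting Anchors and Proof of Proposition 2

Fix a host $r$. For the populations that it hosts, choose $v_p\in\mathbb R^c$ with $v_p\cdot v_q=\Gamma_{pq}/(s_ps_q)$. Then $(v_p,w_p)$ is a unit vector, and $\vartheta_{pq}$ is the angle between $(v_p,w_p)$ and $(v_q,w_q)$. Write
$$g(j)=(g_p(j))_{h(p)=r},\qquad Vu=(v_p\cdot u)_{h(p)=r},\qquad Y_p(u)=\frac{1-v_p\cdot u}{w_p}.$$

*Proof of Proposition 2:* The angle vanishes exactly when $w_p=w_q$ and $\operatorname{Var}(H_p/s_p-H_q/s_q)=o(n)$. If $s_p\ne s_q$, this difference is, up to an additive constant, a fixed nonzero multiple of $|\xi-b|^2$ for some $b$. Its variance is then $\Omega(n)$ by Assumption 1.

If $s_p=s_q$, the difference equals $2(\mu_p-\mu_q)\cdot\xi/s_p$, whose variance is $o(n)$ exactly when $a_{pq}=0$. This proves necessity. Conversely, $a_{pq}=0$ gives $\Gamma_{pp}=\Gamma_{pq}=\Gamma_{qq}$, and then $\sigma_p=\sigma_q$ gives $\vartheta_{pq}=0$. For proportional covariances, $\sigma_p/\sigma_q=\tau_p/\tau_q$. □

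**Lemma 3:** W.h.p., every $g(j)$ with $j\in\mathcal C_r$ is within $\varepsilon$ of $\{Vu:|u|\le1\}$. For each fixed continuous function $\Psi$, w.h.p.
$$\sum_{j\in\mathcal C_r}m^{\Psi(g(j))}\le m^{\sup_u\{1-|u|^2+\Psi(Vu)\}+o(1)}.\tag{6}$$
For fixed $|u|<1$ and a deterministic set $A$ of at least $m/3$ indices, w.h.p. at least $m^{1-|u|^2-\varepsilon}$ members of $A\cap\mathcal C_r$ satisfy $|g(j)-Vu|\le\varepsilon$.

*Proof:* Lemma 1 gives $\mathbb Em^{2t\cdot g}=m^{|V^\top t|^2+o(1)}$. The Gärtner–Ellis theorem [19, Th. 2.3.6] states that an everywhere finite, differentiable limiting log-moment generating function yields a large deviation principle, with its Legendre transform as good rate function. Here the speed is $L$ and the rate is $J(g)=\min\{|u|^2:Vu=g\}$.

The infimum of $J$ outside the $\varepsilon$-neighborhood of $\{J\le1\}$ exceeds one, so a union bound proves the first claim. For (6), cover that neighborhood by finitely many small balls and apply Markov's inequality to the count in each. The last claim follows from the large deviation lower bound and the binomial bound. □

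By Cauchy–Schwarz, $v_p\cdot u+w_py=t$ implies $|u|^2+y^2\ge t^2$. For $t=1$, equality holds at $u=v_p$. Lemma 3 therefore gives, w.h.p.,
$$|g_p(j)|\le1,\qquad\sum_{j\in\mathcal C_{h(p)}}m^{-(y_p(j)+\varepsilon/w_p)^2}\le m^{-\varepsilon}.\tag{7}$$
It also gives a constant $c_0>0$ such that, for any deterministic $A$ with $|A|\ge m/3$, w.h.p.
$$\max_j\pi_p(j)\le m^{-c_0},\qquad\pi_p(A)=m^{o(1)}.\tag{8}$$
Call $X_A$ *good* if it is regular and satisfies (7) for all $p$, with $j$ restricted to $A$. W.h.p. the whole data set is good, and then so is every subset.

**Lemma 4:** For $p\ne q$, let $\lambda=\lambda_{pq}=w_q/(w_p+w_q)$. W.h.p.,
$$\sum_j\pi_p(j)\big(\Delta_q(j)/\Delta_p(j)\big)^\lambda\le m^{-1/\kappa+o(1)}.$$

*Proof:* The sum is at most $m^{-\lambda}\sum_j\pi_p^{1-\lambda}+\sum_j\pi_p^{1-\lambda}\pi_q^\lambda$. Applying Cauchy–Schwarz to $1=v_p\cdot u+w_pY_p$ gives
$$|u|^2+(1-\lambda)Y_p^2\ge\frac{1-\lambda}{1-\lambda\rho_p}.$$
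By (6), the exponent of the first term is, up to $o(1)$, at most
$$-\frac{\lambda(1-\lambda)\rho_p}{1-\lambda\rho_p}=-\frac{w_q\rho_p}{(w_p+w_q)(1+w_pw_q)}\le-\frac1{k_0}.$$

The second term vanishes unless $h(p)=h(q)$. In that case $2=(v_p+v_q)\cdot u+w_pY_p+w_qY_q$, and
$$|v_p+v_q|^2+\frac{w_p^2}{1-\lambda}+\frac{w_q^2}{\lambda}=|v_p+v_q|^2+(w_p+w_q)^2=2+2\cos\vartheta_{pq}.$$
Cauchy–Schwarz now gives
$$|u|^2+(1-\lambda)Y_p(u)^2+\lambda Y_q(u)^2\ge\frac{2}{1+\cos\vartheta_{pq}}=1+\tan^2\frac{\vartheta_{pq}}2.\tag{9}$$
By (6), the second term is at most $m^{-1/k^\star+o(1)}$. □

### C. The Neighbors of One Sample

Condition on a good $X_A$, and let $i\notin A$ have label $p$. For a tuple $\mathbf j=(j_1,\dots,j_k)$ of distinct members of $A\cap\mathcal C_{h(p)}$, let $\mathcal E_i(\mathbf j)$ be the event that:

- (E1) $|S_{ij_a}-1-2(k+1-a)\varepsilon|<\varepsilon$ for every $a$;
- (E2) $S_{ij}<1+\varepsilon$ and $S_{ji}<1-\varepsilon$ for every $j\in A$ outside the tuple;
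- (E3) the single sample $i$ is regular, and $|g_q(i)|\le\varepsilon$ whenever $h(q)=p$.

On this event, $\mathbf j$ is the ordered list of highest scores in $A$. Different tuples therefore give disjoint events.

**Lemma 5:** Under this conditioning, for $l\le k+1$ and distinct $j_1,\dots,j_l\in A$,
$$\mathbb P(S_{ij_a}\ge1-\varepsilon\text{ for all }a\le l)\le m^{O(\varepsilon)}\prod_{a\le l}\pi_p(j_a).\tag{10}$$
For every tuple $\mathbf j$ as above,
$$\mathbb P(\mathcal E_i(\mathbf j))\ge m^{-O(\varepsilon)}\prod_{a\le k}\pi_p(j_a).\tag{11}$$

*Proof:* For $j$ in the host, write $S_{ij}=g_p(j)+w_pF_j$. By regularity, the $F_j$ are statistics of $x_i$ with $\langle F_j,F_{j'}\rangle=\mathbf 1\{j=j'\}+o(1)$.

For (10), we may assume that all $j_a$ are in the host. Take $G=\sum_ay_p(j_a)F_{j_a}$. Its coefficients are bounded and nonnegative by (7), so the event in (10) implies $G\ge\sum_ay_p(j_a)^2-O(\varepsilon)$. Markov's inequality for $m^{2G}$ proves (10).

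For (11), take $G=\sum_at_aF_{j_a}$ with $t_a=y_p(j_a)+2(k+1-a)\varepsilon/w_p$. Then $\langle G,G\rangle=\sum_ay_p(j_a)^2+O(\varepsilon)$. By Lemma 1, it suffices to show that each requirement holds with $\mathbb P_G$-probability $1-o(1)$.

Requirement (E1) follows from (4). For $j$ outside the tuple, $\langle F_j,G\rangle=o(1)$, so (4) and (7) give the first half of (E2).

If $h(q)=p$, then $g_q(i)$ is a statistic of $x_i$, and regularity gives $\langle g_q(i),G\rangle=o(1)$. Thus $|g_q(i)|\le\varepsilon$ by (4). The density of $\mathbb P_G$ has a second moment polynomial in $m$. By Cauchy–Schwarz, sample $i$ is therefore regular with $\mathbb P_G$-probability $1-o(1)$. This gives (E3).

Finally, let $j\in A\cap\mathcal C_q$ be outside the tuple, with $h(q)=p$. Then $S_{ji}=g_q(i)+w_qF'_j$, where $\langle F_j',F_j'\rangle=1+o(1)$ and $\langle F_j',G\rangle=o(1)$. By (4) and a union bound, all $F'_j$ are at most $1+\varepsilon$. Hence $S_{ji}\le\varepsilon+w_q(1+\varepsilon)<1-\varepsilon$. □

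Each sample both chooses anchors and serves as one. To separate these roles, fix a family of $O(L)$ partitions $[m]=Q\sqcup A$, called *splits*, with the following property. For every $i$ and every set of at most $k+1$ other indices, some split has $i\in Q$ and that set inside $A$. A sufficiently large multiple of $L$ random partitions has this property, by a union bound. Given $X_A$, the samples in $Q$ are independent and identically distributed.

**Lemma 6:** Let $\varphi(j)\ge0$ be a deterministic function of $(z_j,x_j)$, and let $l\le k$. W.h.p.,
$$\sum_{i\in\mathcal C_p}\ \sum_{T\subseteq N(i),\,|T|=l}\ \prod_{j\in T}\varphi(j)\le m^{1+o(1)}\Big(\sum_j\pi_p(j)\varphi(j)\Big)^l.$$

*Proof:* By Lemma 2, each term appears in some split with $i\in Q$, $T\subseteq A$, and $S_{ij}\ge1-\varepsilon$ for all $j\in T$. Given a good $X_A$, (10) bounds the expected sum of all such terms by $m^{1+O(\varepsilon)}(\sum_{j\in A}\pi_p(j)\varphi(j))^l$. Apply Markov's inequality with a factor $m^\varepsilon$ and sum over the splits. □

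### D. Proof of Proposition 1 and Analysis of Step 1

*Proof of Proposition 1:* The statement about hosts follows from (5). In each split, (10) with $l=1$ and the binomial bound control the number of $i\in Q\cap\mathcal C_p$ with $S_{ij}\ge1-\varepsilon$. Summing over splits gives $1+d_p(j)\le m^{O(\varepsilon)}\Delta_p(j)$.

For the lower bound, put $\delta=\sqrt\varepsilon$, so that $\delta$ dominates every $O(\varepsilon)$ term. Fix disjoint sets $Q_1,Q_2$ of size $\lfloor m^{1-\delta}\rfloor$, and let $A_0=[m]\setminus(Q_1\cup Q_2)$. Fix $b\in\{1,2\}$ and put $A_b=[m]\setminus Q_b$.

Call $i\in Q_b$ a *witness* if $\mathcal E_i(\mathbf j)$ holds relative to $A_b$ for some $\mathbf j$. A witness is *spoiled* if $S_{ii'}\ge1+\varepsilon$ for some $i'\in Q_b$. An unspoiled witness has $N(i)=\mathbf j$.

By exchangeability, Markov's inequality, and (8), w.h.p. $\pi_p(Q_b)\le m^{-\delta+\varepsilon}$. In each split, apply (10) with $l=2$ to the pairs $(j,i')$, sum over $i'\in Q_b$, and use the binomial bound. W.h.p., for every $j\in A_b$, the number of spoiled witnesses in $\mathcal C_p$ whose tuple contains $j$ is then at most
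$$m^\varepsilon+m^{1-2\delta+O(\varepsilon)}\pi_p(j).\tag{12}$$

Now condition on a good $X_{A_b}$ that satisfies (8) for $A_0$. Sum (11) over distinct $j_2,\dots,j_k\in A_0\setminus\{j\}$. This shows that each $i\in Q_b$ is a witness in $\mathcal C_p$ with $j_1=j$ with probability at least $m^{-O(\varepsilon)}\pi_p(j)$. The binomial bound and (12) give
$$d_p(j)+2m^\varepsilon\ge m^{1-\delta-O(\varepsilon)}\pi_p(j)\qquad(j\in A_b).$$
Since $A_1\cup A_2=[m]$ and $\varepsilon$ is arbitrary, the proposition follows. □

**Lemma 7:** If $k\ge2$, then $0\preceq W\preceq I$, and w.h.p. the $(c+1)$th largest eigenvalue of $W$ is at most $1-m^{-o(1)}$.

*Proof:* The matrix $W$ has the same spectrum as $k^{-1}(I+D)^{-1/2}B^\top B(I+D)^{-1/2}$. For $f\in\mathbb R^m$, put
$$\mathcal Q(f)=f^\top(I+D)f-\frac1k|Bf|^2=|f|^2+\frac1k\sum_i\sum_{\{j,j'\}\subseteq N(i)}(f_j-f_{j'})^2.$$
This form is nonnegative, which proves the first claim. Keep the notation of the preceding proof. By the min–max principle, it suffices to show that $\mathcal Q(f)\ge m^{-2\delta}f^\top(I+D)f$ whenever $f$ satisfies the $c$ constraints
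$$\sum_{j\in A_0}\pi_p(j)f_j=0\qquad(p\in[c]).\tag{13}$$

For $i\in Q_b$, let $M_i=(e_{j_1}-e_{j_2})(e_{j_1}-e_{j_2})^\top$ if $i$ is a witness with tuple $\mathbf j$, and $M_i=0$ otherwise. Given $X_{A_b}$, these matrices are independent. Let $\bar M$ be the conditional expectation of their sum. Summing (11) over $j_3,\dots,j_k\in A_0$ and using (8) gives
$$f^\top\bar Mf\ge m^{1-\delta-O(\varepsilon)}\sum_p\sum_{j\in A_b,\,j'\in A_0}\pi_p(j)\pi_p(j')(f_j-f_{j'})^2\ge m^{1-\delta-O(\varepsilon)}\sum_p\sum_{j\in A_b}\pi_p(j)f_j^2 .$$
In the last step, the cross terms vanish by (13).

We use the matrix Chernoff inequality [20, Th. 1.1] in the following form. If independent $m\times m$ positive semidefinite matrices have norm at most $R$ and expected sum $I$, their sum dominates $I/2$ except with probability $me^{-1/(8R)}$.

Let $t=\lceil32L\rceil$. Apply this inequality to the $M_i$ together with $t$ copies of $I$, each multiplied on both sides by $(\bar M+tI)^{-1/2}$. Here $R=2/t$, so w.h.p. $\sum_iM_i\succeq\bar M/2-tI$.

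Next remove the spoiled witnesses, using (12) and $(f_j-f_{j'})^2\le2f_j^2+2f_{j'}^2$. The remaining terms occur in $k\mathcal Q(f)$. Since also $\mathcal Q(f)\ge|f|^2$, we obtain
$$\sum_p\sum_{j\in A_b}\Delta_p(j)f_j^2\le m^{\delta+O(\varepsilon)}\mathcal Q(f).$$
Summing over $b$ and applying Proposition 1 completes the proof. □

**Lemma 8:** If $k\ge2$ and $\kappa<\infty$, the error after Step 1 is w.h.p. at most $m^{1-1/\kappa+o(1)}$.

*Proof:* Let $\mathbf 1_p$ be the indicator vector of $\mathcal C_p$. Then
$$\mathbf 1_p^\top(I-W)\mathbf 1_p=\frac1k\sum_jd_p(j)\frac{1+D_j-d_p(j)}{1+D_j}\le\sum_{q\ne p}\sum_jd_p(j)\min\Big\{1,\frac{1+d_q(j)}{1+d_p(j)}\Big\}.$$
Use $\min(1,t)\le t^{\lambda_{pq}}$, Proposition 1, Lemma 6 with $l=1$, and Lemma 4. The right side is at most $m^{1-1/\kappa+o(1)}$.

Let $Z$ have columns $\mathbf 1_p/\sqrt{|\mathcal C_p|}$, and let $U$ contain the $c$ leading eigenvectors. Lemma 7 gives $\|(I-UU^\top)Z\|_F^2\le m^{-1/\kappa+o(1)}$. By the singular value decomposition of $Z^\top U$, some orthogonal matrix $O$ makes $\|U-ZO\|_F^2$ at most twice as large.

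The matrix $ZO$ has $c$ distinct rows, so the matrix $\hat U$ of fitted $c$-means centers also satisfies $\|\hat U-ZO\|_F^2\le m^{-1/\kappa+o(1)}$. These distinct rows are at least $m^{-1/2}$ apart. All but $m^{1-1/\kappa+o(1)}$ rows of $\hat U$ are within $m^{-1/2}/3$ of the corresponding rows of $ZO$. Each cluster contains such rows, so their labels are correct under one renaming. □

### E. Proof of Theorem 1

By Lemma 8, the initial error is w.h.p. at most $m^{1-\beta}$. We prove that the following holds w.h.p. for all $O(L)$ values of $\eta$ used by the algorithm: *every labeling with at most $\nu=\eta m$ errors is sent by (3) to a labeling with at most $\nu/2$ errors.* The theorem then follows by induction. The update commutes with renaming, so we count errors against the true labels.

Let $\lambda_0=\min_{p\ne q}\lambda_{pq}=1/k_1$, and define $\delta>0$ by
$$3\delta=\min\{k/\kappa-\beta',\ (k\lambda_0-1)\beta\}.$$
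For $m^{-\beta'}\le\eta\le m^{-\beta}$, we have
$$(m^{-1/\kappa}+\eta^{\lambda_0})^k\le2^k\eta\,m^{-3\delta}.\tag{14}$$
Take $\varepsilon$ much smaller than $\delta$. Fix $p\ne q$ and put $\lambda=\lambda_{pq}$. Both $\lambda$ and $1-\lambda$ are at least $\lambda_0$.

*1) A bound valid for every labeling.* Let $\ell$ have at most $\nu$ errors, and let $t_j$ be the number of mislabeled samples that list $j$. Then $\sum_jt_j\le k\nu$, and each count $d^\ell_r(j)$ differs from $d_r(j)$ by at most $t_j$. Put
$$R_j=\frac{1+\eta D_j+d_q^\ell(j)}{1+\eta D_j+d_p^\ell(j)}\le\frac2\eta,\qquad R_j^0=\frac{\Delta_q(j)+\eta\sum_r\Delta_r(j)}{\Delta_p(j)}.$$
For any $a_j\ge0$, Hölder's inequality, (8), and $\pi_p/\Delta_p\le1/m$ give
$$\sum_j\pi_p(j)\big(a_j/\Delta_p(j)\big)^\lambda\le m^{o(1)}\Big(\sum_ja_j/m\Big)^\lambda .\tag{15}$$
Since $\sum_{j,r}\Delta_r(j)=m^{1+o(1)}$, Lemma 4 and (15) give $\sum_j\pi_p(j)(R_j^0)^\lambda\le m^{o(1)}(m^{-1/\kappa}+\eta^\lambda)$.

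If $t_j\le(1+d_p(j))/2$, Proposition 1 gives $R_j\le m^{o(1)}(R_j^0+t_j/\Delta_p(j))$, and (15) applies with $a_j=t_j$. For the other $j$, Proposition 1 gives $\pi_p(j)\le m^{-1+o(1)}t_j$. These indices contribute at most $m^{o(1)}\eta^{1-\lambda}$ to $\sum_j\pi_p(j)R_j^\lambda$.

Define $\varphi(j)=R_j^\lambda$ if $t_j>m^\varepsilon$, and $\varphi(j)=(R_j^0)^\lambda$ otherwise. We have shown that, w.h.p. and simultaneously for all $\ell$,
$$\sum_j\pi_p(j)\varphi(j)\le m^\varepsilon(m^{-1/\kappa}+\eta^{\lambda_0}).\tag{16}$$
If $t_j\le m^\varepsilon$, then $R_j\le(1+t_j)^2m^{o(1)}R_j^0\le m^{3\varepsilon}R_j^0$. A sample $i\in\mathcal C_p$ that receives label $q$ has $\prod_{j\in N(i)}R_j\ge1$, and hence
$$\prod_{j\in N(i)}\varphi(j)\ge m^{-3k\varepsilon}.\tag{17}$$

*2) A union bound over the functions $\varphi$.* Fix a split $(Q,A)$ and condition on a good $X_A$. On $A$, the function $R^0$ is determined by $X_A$. The function $\varphi$ differs from $(R^0)^\lambda$ in at most $k\nu m^{-\varepsilon}$ places, and each exceptional value is specified by three integers in $[0,m]$. Thus $\varphi|_A$ belongs to a family, determined by $X_A$, of at most $m^{5k\nu m^{-\varepsilon}}$ functions that satisfy (16) on $A$.

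Fix one function in this family. Call $i\in Q$ *bad* if $z_i=p$ and there are $k$ distinct indices in $A$, each with score $S_{ij}\ge1-\varepsilon$, over which the product of $\varphi$ is at least $m^{-3k\varepsilon}$. By (10), (16), and (14), each $i$ is bad with probability at most $\eta m^{-2\delta}$, independently of the others.

Put $\nu'=\lceil\nu m^{-\varepsilon/2}\rceil$. The probability of at least $\nu'$ bad samples is at most
$$(e\nu m^{-2\delta}/\nu')^{\nu'}\le m^{-\delta\nu'}.$$
The family has $m^{o(\nu')}$ members, so the union over it has probability at most $m^{-\delta/2}$. This remains $o(1)$ after a union over the splits, the pairs $(p,q)$, and the values of $\eta$.

By Lemma 2 and (17), every sample mislabeled after the update is bad in some split. The new error is therefore at most
$$O(L)(\nu'-1)\le O(L)\,\nu m^{-\varepsilon/2}\le\nu/2 .$$
This proves the induction step and the theorem. □

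### F. Proof of Theorem 2

Part 3) is trivial if $k^\star=\infty$, so we assume $k^\star<\infty$ in the upper bounds.

*1) Upper bounds for close populations.* Here $\kappa=k^\star$. Parts 1) and 3) follow from Theorem 1, taking $\beta'$ just below $k/k^\star$ in the latter case.

*2) Upper bounds for concentric populations.* All populations have the same host $r$, and all $\Gamma_{pq}$ are equal. We may therefore treat $u$ as a scalar, with $v_p=\sqrt{\rho_p}$.

For $j\in\mathcal C_r$, put $u_j=g_r(j)/v_r$. Lemma 3 gives $|u_j|\le1+o(1)$ and $g_p(j)=v_pu_j+o(1)$. By Proposition 1,
$$\log_m(1+D_j)=\psi(u_j)+o(1),\qquad\psi(u)=\max\{0,\ \max_p(1-Y_p(u)^2)\}.$$
The continuous function $\psi$ vanishes for $u\le u_0=\min_p(1-w_p)/v_p$ and is strictly increasing on $[u_0,1]$. Let $\hat u_j\in[u_0,1]$ solve
$$\psi(\hat u_j)=\min\{\log_m(1+D_j),\ \psi(1)\}.$$
Writing $u^+=\max(u,u_0)$, we have $\hat u_j=u_j^+ +o(1)$ uniformly. Give sample $i$ the label $p$ that minimizes $\sum_{j\in N(i)}Y_p(\hat u_j)^2$.

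If $i\in\mathcal C_p$ receives label $q\neq p$, then $\prod_{j\in N(i)}\varphi(j)\ge m^{-o(1)}$, where
$$\log_m\varphi(j)=\lambda_{pq}\big(Y_p(u_j^+)^2-Y_q(u_j^+)^2\big).$$
The convex function $u^2+Y_p(u)^2$ is minimized at $v_p\ge u_0$, so it does not increase when $u$ is replaced by $u^+$. Hence (6) and (9) give $\sum_j\pi_p(j)\varphi(j)\le m^{-1/k^\star+o(1)}$. By Lemma 6 with $l=k$, the error is at most $m^{1-k/k^\star+o(1)}$. It is zero when $k>k^\star$.

*3) Lower bound.* Choose $p\ne q$ attaining $k^\star$, with host $r$ and angle $\vartheta$. Put
$$u^\star=\frac{v_p+v_q}{1+\cos\vartheta},\qquad y^\star=\frac{w_p+w_q}{1+\cos\vartheta}.$$
Then $Y_p(u^\star)=Y_q(u^\star)=y^\star$ and $|u^\star|^2+(y^\star)^2=1+1/k^\star$.

We first check that $|u^\star|<1$ and $y^\star<1$. For close populations, the inequality $(w_p+w_q)(1+w_pw_q)/w_q\ge(1+w_p)^2$ gives
$$\frac{1+\cos\vartheta}{1-\cos\vartheta}=k^\star\ge k_0\ge\max\Big\{\frac{1+w_p}{1-w_p},\ \frac{1+|v_p|}{1-|v_p|}\Big\}.$$
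Thus $\cos\vartheta\ge\max(w_p,|v_p|)$, and both inequalities follow. For concentric populations, $\cos\vartheta=v_pv_q+w_pw_q$. Both inequalities then follow from $a+b<1+ab$ for $a,b\in(0,1)$.

*Marking ambiguous samples.* Divide $[m]$ into two deterministic halves $Q$ and $A$. By Lemma 3, w.h.p. $X_A$ is good and contains at least $m^{1-|u^\star|^2-\varepsilon}$ members of $\mathcal C_r$ with $|g(j)-Vu^\star|\le\varepsilon$. Condition on such an $X_A$, and let $\mathcal J$ be the set of ordered $k$-tuples of distinct such members.

For $i\in Q$, $t\in\{p,q\}$, and $\mathbf j\in\mathcal J$, put $P_t(\mathbf j)=\mathbb P(z_i=t,\ \mathcal E_i(\mathbf j))$. By (11),
$$|\mathcal J|\,P_t(\mathbf j)\ge m^{k(1-|u^\star|^2-(y^\star)^2)-O(\varepsilon)}=m^{-k/k^\star-O(\varepsilon)}.$$
Fix $\Lambda>0$. When $z_i=t$ and $\mathcal E_i(\mathbf j)$ occurs, *mark* sample $i$ using an independent coin with success probability
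$$\frac{\Lambda}{2|Q|\,|\mathcal J|\,P_t(\mathbf j)}\le m^{-1+k/k^\star+O(\varepsilon)}.\tag{18}$$
This is less than one for small $\varepsilon$, because $k<k^\star$.

Each pair $(t,\mathbf j)$ now produces a mark with the same probability. The number $M$ of marks is binomial with mean $\Lambda$. Let an oracle reveal $X_A$, the marked indices, their tuples, and all unmarked samples. Given this information, the labels of the marked samples are independent and uniform on $\{p,q\}$.

*The oracle determines the graph.* Let $i$ be marked with tuple $\mathbf j$. By (E2), every $j\in A$ outside the tuple has $S_{ji}<1-\varepsilon$.

A member $j_a$ of the tuple gives $i$ a finite score only if $h(r)=z_i$. Since also $h(z_i)=r$, this forces $z_i=r$: two distinct populations cannot host each other, as each would have the strictly smaller scale. In that case, (E1) and (E3) give
$$S_{j_ai}=g_r(i)+S_{ij_a}-g_r(j_a)\le w_ry^\star+O(\varepsilon)<1-\varepsilon .$$

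Any other $i'\in Q$ is independent of sample $i$ and its mark. Given these, Lemma 2 yields $\mathbb P(S_{ii'}\ge1+\varepsilon)\le m^{-1-\varepsilon}$. By (E3), the single sample $i$ is good, so (10) yields
$$\mathbb P(S_{i'i}\ge1-\varepsilon)\le\max_{p'}m^{-1/w_{p'}^2+O(\varepsilon)}\le m^{-1-\varepsilon}.$$
The probability that either event occurs for some marked $i$ and some $i'$ is at most $2\Lambda m^{-\varepsilon}$.

By Lemma 2, w.h.p. no sample lists a marked sample, and each marked sample lists its tuple in order. The unmarked samples then list their nearest unmarked neighbors. Thus w.h.p. the ordered graph equals a function of the oracle's information. Consequently, any graph method labels all marked samples correctly, under some renaming, with probability at most
$$c!\,\mathbb E2^{-M}+o(1)\le c!\,e^{-\Lambda/2}+o(1).\tag{19}$$

*Counting errors.* Suppose that the method has error at most $m^{1-k/k^\star-\delta}$. Its set of mislabeled samples does not depend on the marking coins. By (18), this set contains a marked sample with conditional probability at most $m^{-\delta+O(\varepsilon)}$, which tends to zero when $\varepsilon$ is small relative to $\delta$. Together with (19), this gives
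$$\limsup_{m\to\infty}\ \mathbb P\big(\text{error}\le m^{1-k/k^\star-\delta}\big)\le c!\,e^{-\Lambda/2}.$$
Letting $\Lambda\to\infty$ proves part 2). □
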